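# Near-Optimal Online Resource Allocation with Hidden Arrival Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online packing linear programs with $m$ resources of capacity at least $B$ and an unknown number of customers. Each customer independently draws an arrival time from a distribution of its own. This distribution is hidden, may depend on the customer's request, and is known only to lie in a given family of distributions with densities. For every such family, we show that the smallest achievable relative loss is between $\Omega(\Delta)$ and $O(\Delta\ln^2(2/\Delta))$, where $\Delta$ measures how well a population of size $B/\ln(2m)$ can be counted from its early arrivals. For $K\ge2$ unobserved groups with fixed, distinct exponential arrival curves, capacity $\Theta(\ln(2m)/\epsilon^{2K-1})$ is necessary and sufficient for a competitive ratio of $1-\epsilon$ as $\epsilon\to0$. If only log-convex bounds on the derivatives of the arrival densities are known, the loss vanishes at large capacity exactly when these bounds define a quasi-analytic class.

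## 1 Introduction

A seller with a fixed inventory and a fixed season must infer from early demand how much to hold back. Jaillet and Lu [14] showed that this can be done near-optimally without knowing the number of customers, if arrival times are drawn independently from a known distribution. They gave two extensions. In one, a common arrival distribution is estimated from past data. In the other, customers form groups with different arrival distributions, such as leisure and business travelers, and the algorithm reweights each customer according to its group.

In all three settings the seller knows, or can estimate, the distribution that produced each arrival. An airline, however, does not see the purpose of a trip. A surge of early bookings may indicate a large market, or a market that books early. This paper asks what must be known about arrival times for near-optimal allocation to be possible, and how much capacity it then takes.

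There are $m$ resources and a finite set $J$ of $n$ customers. The *request* of customer $j$ is a finite set $O_j$ of options. Option $o$ has a value $\pi_{jo}\ge0$ and a consumption vector $\mathbf a_{jo}\in[0,1]^m$. The benchmark $OPT$ is the value of

$$
\begin{array}{lll}
\max & \sum_{j,o}\pi_{jo}x_{jo} & \\
s.t. & \sum_{j,o}a_{ijo}x_{jo}\le B, & \forall i\\
& \sum_{o}x_{jo}\le1, & \forall j\\
& \mathbf x\ge0,
\end{array}
\tag{1}
$$

where $B\ge1$. Unequal capacities with minimum $B$ reduce to this form by scaling rows. An online algorithm sees a request when its customer arrives and must then fix $\mathbf x_j$ permanently. It may never exceed a capacity.

**Assumption 1.** *Customer $j$ draws a pair $\xi_j=(t_j,z_j)\in[0,1]\times Z$ from a distribution $P_j$, independently of the other customers. It arrives at time $t_j$ and reveals its request and the signal $z_j$.*

The countable set $Z$ represents side information. A signal may be a group label or a noisy guess at one. When $|Z|=1$ there are no signals.

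**Assumption 2.** *The algorithm knows $m$, $B$, and a family $\mathcal F$ that contains every $P_j$. It is given neither $n$ nor the individual $P_j$.*

An adversary chooses $n$, the requests and the $P_j$ in advance. Arrival habits can therefore be tied to values and consumption in any way.

**Assumption 3.** *Every $P\in\mathcal F$ has a density with respect to Lebesgue measure on $[0,1]$ times counting measure on $Z$.*

The *optimal loss* $\ell_{\mathcal F}(m,B)$ is the infimum of all $\ell$ for which some randomized online algorithm earns at least $(1-\ell)OPT$ in expectation on every instance.

### 1.1 Our Techniques and Contributions

We relate $\ell_{\mathcal F}$ to a statistical problem that involves no resources or values. For $0<u<1$, let

$$
\tau(u)=\max\{s\in[0,1]: P(t\le s)\le u\ \text{ for all }P\in\mathcal F\}.
$$

At time $\tau(u)$, one can estimate the size of a population by adding up weights $w(\xi_j)$ over the arrivals so far. For a Poisson population of mean $M$, the best worst-case relative mean squared error of such an estimate is

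$$
\operatorname{err}(u,M)^2=\inf_w\ \sup_{P\in\mathcal F}\Big\{(\mathbb E_Pw-1)^2+\frac{\mathbb E_Pw^2}{M}\Big\}.
\tag{2}
$$

Here $w$ ranges over measurable real functions that vanish for $t>\tau(u)$. Put

$$
\Delta(M)=\sup_{0<u\le1/2}u\cdot\operatorname{err}(u,M).
$$

Our main result (Theorem 2) is that, under Assumptions 1–3 and with absolute constants,

$$
\Omega(\Delta)\ \le\ \ell_{\mathcal F}(m,B)\ \le\ O\big(\Delta\ln^2(2/\Delta)\big),\qquad \Delta=\Delta\Big(\frac B{\ln(2m)}\Big).
\tag{3}
$$

Up to the logarithmic factor, counting is thus the only obstacle to near-optimal allocation. The bounds do not depend on $n$, the number of options, or the range of values. We do not know whether the logarithmic gap can be closed in general.

We then work out four settings.

- **Hidden groups (Theorem 3).** For finitely many positive analytic densities and no signals, an integer $r$ read from their Taylor coefficients determines the rate. If $r\ge1$, the capacity needed for a small loss $\epsilon$ is $\Theta(\ln(2m)/\epsilon^{2r+1})$, with constants depending only on the densities. For $K\ge2$ distinct exponential curves the exponent is $2K-1$.
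- **Labeled groups (Theorem 4).** If groups are observed and their distribution functions are within a factor $\kappa$ of each other, capacity $O(\kappa\ln(2m/\epsilon)/\epsilon^2)$ suffices. The bound in [14] is $O(\kappa m\ln(nq/\epsilon)/\epsilon^3)$, with $q$ options per customer. Noisy labels also give the exponent $2$ if the noise is independent of time and its matrix has full rank.
- **Unknown smooth densities (Theorem 5).** If the densities are known only through log-convex bounds on their derivatives, the loss tends to zero as $B\to\infty$ exactly when the bounds satisfy the Denjoy–Carleman condition.
- **Unknown analytic densities (Theorem 6).** For densities that are analytic and bounded by a given $A>1$ in a disc of radius $R>1$, the required capacity is $\ln(2m)\exp\big((1+o(1))\ln^2(1/\epsilon)/(2\ln R)\big)$. No past data are used.

The algorithm has to overcome two difficulties. First, good counting weights may have to be negative. If one group arrives twice as fast as another throughout the observation period, any nonnegative weighting counts it twice as heavily. Negative weights cannot serve as customer multiplicities in a sample LP. We use them only in multiplicative price updates, where it is enough to control two moments of each step and its size.

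Second, near-optimal policies learned at different times need not fit together. One may give a resource to early customers while the next gives it to late customers. We therefore learn prices for the remaining customers and the remaining capacity. A convexity argument shows that following a policy with error $\epsilon$ costs only $O(u\epsilon)$ during a period in which each customer arrives with probability at most $u$.

### 1.2 Literature Review

Near-optimal allocation in the random permutation model was developed by Devanur and Hayes [4] and Agrawal et al. [2]. Capacity of order $\ln m/\epsilon^2$ is necessary [2] and sufficient [17], and algorithms based on online learning give comparable bounds [1][11]. These results require the number of customers to be known. The closest model to ours is that of Jaillet and Lu [14]. Other departures from random order include uncertain horizons [3], partially predictable demand [13], and non-uniform orders in secretary problems [16].

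A second line of work handles nonstationary demand by giving the algorithm a sample in advance [8][9][20]. Faw et al. [7] show that capacity $O(\ln(m/\epsilon)/(p\epsilon^2))$ suffices when a uniformly random $p$-fraction of the requests is previewed. In our model the early arrivals are a biased sample, and each customer's inclusion probability is unknown. To our knowledge, no characterization such as (3) was available for this setting.

Several of our tools are borrowed. Geometrically spaced price updates appear in [2][14], and unnormalized exponential prices in [9]. Faw et al. [7] serve a request by inserting it at a random position of a simulated random-order run on a sample, and we do the same with signed weights. Tracking the hindsight optimum of the remaining problem is in the spirit of Vera and Banerjee [19]. Our lower bound uses the complementary columns of [2].

On the statistical side, signed weights for predicting unseen quantities go back to Good and Toulmin [10]. The duality between linear estimators and two-point lower bounds was developed by Donoho and Liu [5], Juditsky and Nemirovski [15], and Polyanskiy and Wu [18]. Lemma 2 is a version of that duality.

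**Organization:** Section 2 collects facts about counting. Section 3 learns prices for one period, and Section 4 combines the periods. Section 5 proves the lower bound and completes (3). Sections 6 and 7 treat the four settings above. Proofs omitted from the text are in the appendices.

## 2 Counting the Customers

We start with elementary properties of (2).

**Lemma 1.** *The function $\operatorname{err}(u,M)$ is at most $1$ and nonincreasing in both arguments. Moreover:*

*(a) $\operatorname{err}(u,M/s)\le\sqrt s\,\operatorname{err}(u,M)$ for $s\ge1$.*

*(b) $\operatorname{err}(u,M)^2\ge1/(1+uM)$.*

*(c) If $(\mathbb E_Pw-1)^2+\mathbb E_Pw^2/M\le\gamma^2$, then $\tilde w=w\mathbf 1\{|w|\le\gamma M\}$ satisfies $|\mathbb E_P\tilde w-1|\le2\gamma$ and $\mathbb E_P\tilde w^2\le\gamma^2M$.*

*Proof.* The choice $w=0$ gives the bound $1$. Monotonicity and (a) follow from the definition. For (b), Cauchy–Schwarz gives $\mathbb E_Pw^2\ge(\mathbb E_Pw)^2/u$, and the minimum of $(y-1)^2+y^2/(uM)$ is $1/(1+uM)$. For (c), truncation moves the mean by at most $\mathbb E_Pw^2/(\gamma M)\le\gamma$. □

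When no weight function counts well, there are two populations of different sizes whose early arrivals look alike (see Appendix A).

**Lemma 2.** *For any $u$ and $M$, there are densities $f_1,\dots,f_K$ from $\mathcal F$ and vectors $\mu^0,\mu^1\in\mathbb R_+^K$ such that $\|\mu^0\|_1,\|\mu^1\|_1\le2$, $\|\mu^1-\mu^0\|_1\le1$, and*

$$
\|\mu^1\|_1-\|\mu^0\|_1\ge\frac{\operatorname{err}(u,M)}3,\qquad
\int_{t\le\tau(u)}\frac{(\phi_1-\phi_0)^2}{\phi_0}\le\frac1M,
$$

*where $\phi_\theta=\sum_l\mu^\theta_lf_l$ and $0/0=0$.*

We often use the inequality $e^y\le1+y+y^2$ for $|y|\le1$. It has the following standard consequence. If each of $X_1,\dots,X_m$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $\sigma^2$, then

$$
\mathbb E\max\{0,X_1,\dots,X_m\}\le\frac1s\ln\big(1+me^{s^2\sigma^2}\big)\le\frac{\ln(2m)}s+s\sigma^2,\qquad 0<s\le1.
\tag{4}
$$

An *allocation* is a vector $\mathbf x\ge0$ with $\sum_ox_{jo}\le1$ for all $j$. We write $\operatorname{val}(\mathbf x)$ for its value, $\operatorname{load}_i(\mathbf x)$ for its use of resource $i$, and $\|\mathbf x\|=\max_i\operatorname{load}_i(\mathbf x)$. Scaling shows that $\operatorname{val}(\mathbf x)\le\max\{1,\|\mathbf x\|/B\}\,OPT$.

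## 3 One-Time Learning with Signed Weights

The algorithm has an integer parameter $L\ge4$ and positive parameters $\alpha_k,\epsilon_k$ for $4\le k\le L$. We call them *admissible* if

$$
4^L\le\frac B{\ln(2m)},\qquad\sum_k\alpha_k\le1,\qquad
\operatorname{err}\Big(2^{-k},\frac{\alpha_kB}{\ln(2m/\epsilon_k)}\Big)\le\epsilon_k\le10^{-4}\quad\forall k.
\tag{5}
$$

Sections 3 and 4 assume (5), and all implied constants in them are absolute.

Let $\tau_k=\tau(2^{-k})$. *Epoch* $k$ is the interval $(\tau_k,\tau_{k-1}]$ for $k>4$, and epoch $4$ is $(\tau_4,1]$. The epochs therefore occur in decreasing order of $k$.

The inventory is divided between two *sellers*, each with $B/2$ units of every resource. The algorithm gives each customer three independent random attributes:

- one of the two sellers, chosen uniformly;
- a *color*, equal to $(k,\text{scale})$ or $(k,\text{price})$ with probability $\alpha_k/2$ each, and blank with the remaining probability;
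- a *mark* $v_j$, uniform on $[0,1]$.

Fix one seller. Its own customers are its *clients*, and the other seller's customers are its *helpers*. It serves clients at prices learned from helpers.

In this section we also fix $k$. Let $J_k$ be the set of clients with $t_j>\tau_k$, and let $\mathbf c$ be the seller's remaining capacity at time $\tau_k$. Let $V_k$ be the LP optimum for the customers $J_k$ with capacity $\mathbf c$. We use two properties that Algorithm 2 will guarantee:

- $\mathbf c\in[B/4,B/2]^m$;
- $\mathbf c$ is determined by the clients who arrived by $\tau_k$ and the helpers whose colors belong to earlier epochs.

Write $\epsilon=\epsilon_k$ and $\alpha=\alpha_k$, and set

$$
\Lambda=\ln(2m/\epsilon),\qquad\eta=\frac{\Lambda}{8\epsilon B},\qquad h=\frac{4\Lambda}\eta=32\epsilon B.
$$

By (5) and Lemma 1(b),

$$
2^{1-k}\alpha\epsilon^2B\ge\Lambda,\qquad\text{and hence}\qquad\eta\le\alpha\epsilon/64.
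\tag{6}
$$

Lemma 1(c) with $\gamma=2\epsilon$ gives a function $w$, vanishing after $\tau_k$, such that for all $P\in\mathcal F$,

$$
|\mathbb E_Pw-1|\le4\epsilon,\qquad\eta\,\mathbb E_Pw^2\le\alpha\epsilon/2,\qquad\eta|w|\le\alpha/4.
\tag{7}
$$

Since values are unbounded, the seller first needs a scale for its prices. For $\rho>0$, let

$$
g_j(\rho)=\max\{\|\mathbf a_{jo}\|_\infty:\ \pi_{jo}\ge\rho\|\mathbf a_{jo}\|_\infty\},
$$

with $\max\emptyset=0$. Put $W'_j=4w(\xi_j)/\alpha$ for helpers of color $(k,\text{scale})$, and $W'_j=0$ for all other customers. Define

$$
\hat\rho=\max\Big\{\rho>0:\sum_jW'_jg_j(\rho)\ge3h\Big\}.
\tag{8}
$$

This is well defined because each $g_j$ is a left-continuous step function that vanishes for large $\rho$.

An option is *heavy* if $\pi_{jo}>\hat\rho\|\mathbf a_{jo}\|_\infty$. We call $\hat\rho$ *accurate* if $\hat\rho h\le OPT$ and, in every allocation, heavy options use at most $8h$ units of each resource. The next lemma is proved in Appendix B.

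**Lemma 3.** *With probability at least $1-\epsilon^2$, $\hat\rho$ is accurate.*

Next the seller learns prices. Let $I_j=\mathbf 1\{j\in J_k\}$, and let

$$
W_j=\frac2\alpha\big(w(\xi_j)-1\big)\,\mathbf 1\{j\text{ is a helper of color }(k,\text{price}),\ t_j\le\tau_k\}.
$$

The weight $W_j$ is observable at time $\tau_k$ and will stand in for $I_j$. Note that $I_jW_j=0$.

At prices $\mathbf p$, customer $j$ has utility $q_j(\mathbf p)=\max\{0,\max_o(\pi_{jo}-\mathbf p\cdot\mathbf a_{jo})\}$. Its *best response* is the first maximizing option if $q_j(\mathbf p)>0$, and no purchase otherwise. Let $\mathbf a_j(\mathbf p)$ be the consumption of the best response.

---
**Algorithm 1** Signed Learning Algorithm (SLA), run at time $\tau_k$

1. Compute $\hat\rho$ from (8). Set $\bar p=m\hat\rho/\epsilon$, and for all $i$ set $p_i(0)=\epsilon\hat\rho/m$ and $c'_i=c_i-400\epsilon B$.
2. Build a left-continuous path $\mathbf p(v)$, $0\le v\le1$. Between marks, let $dp_i/dv=-\eta c'_ip_i$. Just after the mark $v_j$ of a customer with $W_j\ne0$, multiply each $p_i$ by $\exp(\eta W_jy_{ij})$, where
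$$y_{ij}=a_{ij}(\mathbf p(v_j))\,\mathbf 1\{p_i(v_j)<\bar p\}.$$
3. Output the path $\mathbf p(\cdot)$.

---

We define $y_{ij}$ by the same formula for every customer. Let $\mathbf x$ be the allocation that gives each $j\in J_k$ its best response to $\mathbf p(v_j)$. Let $\Gamma$ be the event that $\operatorname{load}_i(\mathbf x)\le c_i$ for all $i$. We show that $\Gamma$ is likely and that $\mathbf x$ is nearly optimal.

With $F_j=P_j(t\le\tau_k)\le1/16$, we have $\mathbb EI_j=(1-F_j)/2\ge1/4$ and $\mathbb EW_j=(\mathbb E_{P_j}w-F_j)/2$. Also $\mathbb EW_j^2\le(2\mathbb E_{P_j}w^2+1)/\alpha$. Thus (6) and (7) give

$$
|\mathbb EW_j-\mathbb EI_j|\le8\epsilon\,\mathbb EI_j,\qquad\eta\,\mathbb EW_j^2\le5\epsilon\,\mathbb EI_j,\qquad\eta|W_j|\le1.
\tag{9}
$$

Call a customer *settled* if it is a client with $t_j\le\tau_k$, a helper whose color belongs to an earlier epoch, or a helper of color $(k,\text{scale})$. Let $\mathcal G$ record the set of settled customers and all their random data. It determines $\mathbf c$ and $\hat\rho$.

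Given $\mathcal G$, the unsettled customers are independent, and their marks are uniform and independent of everything else. A settled customer has $I_j=W_j=0$. Conditioning on $j$ being unsettled therefore multiplies all expectations in (9) by the same factor, so (9) remains true.

Now condition on the marks as well, and reveal the pairs $(I_j,W_j)$ of the unsettled customers in increasing order of marks. Then $\mathbf p(v_j)$ and $\mathbf y_j$ are determined before $(I_j,W_j)$ is revealed, and that pair is independent of the earlier ones. The next two proofs use this filtration.

**Lemma 4.** *Given $\mathcal G$, if $\hat\rho$ is accurate, then*

$$
\Pr(\Gamma^c)\le\epsilon^2,\qquad\mathbb E[\operatorname{val}(\mathbf x)\mathbf 1_{\Gamma^c}]\le2\epsilon^2OPT,\qquad\mathbb E\operatorname{val}(\mathbf x)\le2\,OPT.
$$

*Proof.* A price jumps only when it is below $\bar p$, and then by a factor of at most $e$. So prices never exceed $e\bar p$. Comparing the final and initial prices gives

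$$
\sum_jW_jy_{ij}\le c'_i+\frac{\ln(em^2/\epsilon^2)}\eta\le c'_i+\frac{2\Lambda}\eta.
\tag{10}
$$

If $\hat\rho=0$, then $\mathbf y=0$ and (10) holds as well.

Fix $i$ and let $X_j=\eta((1-14\epsilon)I_j-W_j)y_{ij}\in[-1,1]$. By (9) and $\eta\le\epsilon$, given the past,

$$
\mathbb EX_j\le-6\epsilon\eta y_{ij}\mathbb EI_j,\qquad\mathbb EX_j^2\le6\epsilon\eta y_{ij}\mathbb EI_j.
$$

Hence $\mathbb E\exp(\sum_jX_j)\le1$. Put $Y_i=\sum_jI_jy_{ij}$, and let $S\ge0$ be the least number such that

$$
(1-14\epsilon)Y_i\le c'_i+(4\Lambda+S)/\eta\qquad\text{for all }i.
$$

By (10), Markov's inequality and a union bound, $\Pr(S>s)\le me^{-2\Lambda-s}\le\epsilon^2e^{-s}$ for $s\ge0$. Since $c'_i\le B/2$, we also have $Y_i\le c'_i+78\epsilon B+2S/\eta$.

It remains to bound the consumption omitted from $Y_i$, which occurs at prices $p_i\ge\bar p$. Heavy options contribute at most $8h=256\epsilon B$. If $\hat\rho=0$, every chosen option is heavy. Otherwise, a non-heavy option chosen at such a price satisfies

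$$
\bar p\,a_{ijo}\le\pi_{jo}\le\hat\rho\|\mathbf a_{jo}\|_\infty,
$$

so $a_{ijo}\le(\epsilon/m)\|\mathbf a_{jo}\|_1$. These options contribute at most $\epsilon\|\mathbf x\|$ in total. Therefore

$$
\operatorname{load}_i(\mathbf x)\le c'_i+334\epsilon B+2S/\eta+\epsilon\|\mathbf x\|.
$$

As $1/\eta\le B/4$, this implies $\|\mathbf x\|\le(1+S)B$, and so $\operatorname{val}(\mathbf x)\le(1+S)OPT$. If $S=0$, it also implies $\operatorname{load}_i(\mathbf x)\le c'_i+335\epsilon B\le c_i$. All three claims now follow from the tail bound on $S$. □

**Lemma 5.** *Without conditioning, $\Pr(\Gamma^c)\le2\epsilon^2$ and $\mathbb E[(V_k-\operatorname{val}(\mathbf x))\mathbf 1_\Gamma]\le O(\epsilon)OPT$.*

*Proof.* The first claim follows from Lemmas 3 and 4. In the second, an inaccurate $\hat\rho$ contributes at most $\epsilon^2OPT$. So condition on $\mathcal G$ with $\hat\rho$ accurate.

Split the value into utility and payments:

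$$
\operatorname{val}(\mathbf x)=\sum_{j\in J_k}q_j(\mathbf p(v_j))+\mathrm{Pay},\qquad
\mathrm{Pay}=\sum_{j\in J_k}\mathbf p(v_j)\cdot\mathbf a_j(\mathbf p(v_j)).
$$

The path does not depend on the marks of the customers in $J_k$. Averaging over these marks and applying weak duality at each $v$ gives

$$
\mathbb E\sum_{j\in J_k}q_j(\mathbf p(v_j))=\mathbb E\int_0^1\sum_{j\in J_k}q_j(\mathbf p(v))\,dv\ \ge\ \mathbb EV_k-\mathbb E\int_0^1\mathbf p(v)\cdot\mathbf c\,dv.
\tag{11}
$$

The sum of the prices starts at $\epsilon\hat\rho$ and stays nonnegative. Adding up its changes, and using $y_{ij}^2\le y_{ij}$, we get

$$
\int_0^1\mathbf p(v)\cdot\mathbf c'\,dv\le\frac{\epsilon\hat\rho}\eta+\sum_j(W_j+\eta W_j^2)\,\mathbf p(v_j)\cdot\mathbf y_j.
$$

The first term is at most $\epsilon\hat\rho h\le\epsilon\,OPT$. By (9), the expectation of the sum is at most

$$
(1+13\epsilon)\,\mathbb E\sum_jI_j\,\mathbf p(v_j)\cdot\mathbf y_j\le(1+13\epsilon)\,\mathbb E\,\mathrm{Pay}.
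$$

We have $\mathbf c'\ge(1-1600\epsilon)\mathbf c$ and $\mathbb E\,\mathrm{Pay}\le\mathbb E\operatorname{val}(\mathbf x)\le2OPT$. Hence

$$
\mathbb E\int_0^1\mathbf p(v)\cdot\mathbf c\,dv\le\mathbb E\,\mathrm{Pay}+O(\epsilon)OPT.
$$

With (11), this yields $\mathbb E[V_k-\operatorname{val}(\mathbf x)]\le O(\epsilon)OPT$. Restricting to $\Gamma$ adds at most $\mathbb E[\operatorname{val}(\mathbf x)\mathbf 1_{\Gamma^c}]\le2\epsilon^2OPT$. □

## 4 Dynamic Pricing Algorithm

Each seller repeats SLA at the start of every epoch.

---
**Algorithm 2** Signed Pricing Algorithm (SPA), run by each seller

1. Reject all clients who arrive by time $\tau_L$.
2. At each time $\tau_k$, $k=L,\dots,4$, run SLA to obtain a path $\mathbf p(\cdot)$.
3. The *quota* for epoch $k>4$ is $2^{2-k}B$ units of each resource. The quota for epoch $4$ is all remaining capacity.
4. Give a client $j$ arriving in epoch $k$ its best response to $\mathbf p(v_j)$ if this fits in what is left of the quota. Otherwise reject it.

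---

The quotas for $k>4$ sum to at most $B/4$. Thus SPA is always feasible, and it has the two properties used in Section 3.

Let $\Phi_k$ be the value the seller has collected by time $\tau_k$, plus $V_k$. Let $\Phi_3$ be its final value. The next lemma shows that an error of $\epsilon_k$ is paid for only in proportion to the size of the epoch.

**Lemma 6.** *For $4\le k\le L$, $\ \mathbb E\Phi_{k-1}\ge\mathbb E\Phi_k-O(2^{-k}\epsilon_k+4^{-L})OPT$.*

*Proof.* For $k=4$, the seller collects $\operatorname{val}(\mathbf x)$ whenever $\Gamma$ holds, so Lemma 5 gives the claim.

Let $k>4$ and $u=2^{1-k}\le1/16$. Condition on $J_k$ and on all random data except the $\xi_j$ with $j\in J_k$. This fixes $\Phi_k$, $\mathbf c$, $\mathbf x$, and an allocation $\mathbf x^*$ attaining $V_k$. Each $j\in J_k$ now arrives in epoch $k$ independently, with probability

$$
\gamma_j=P_j(t\le\tau_{k-1}\mid t>\tau_k)\le P_j(t\le\tau_{k-1})\le u.
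$$

Suppose first that $\Gamma$ fails. The quota $2uB$ leaves capacity at least $(1-8u)\mathbf c$. So $(1-8u)\mathbf x^*$, restricted to $J_{k-1}$, is feasible at the end of the epoch. The expected decrease of $\Phi$ is at most $9u\,OPT$.

Now suppose that $\Gamma$ holds. Define an allocation $\mathbf x'$ on $J_k$ by

$$
\mathbf x'_j=\frac{(u-\gamma_j)\mathbf x_j+(1-u)\mathbf x_j^*}{1-\gamma_j}.
$$

Its loads are at most $2\mathbf c$. Let $\tilde{\mathbf x}_j=\mathbf x_j$ if $j$ arrives in epoch $k$, and $\tilde{\mathbf x}_j=\mathbf x'_j$ otherwise. Then

$$
\mathbb E\tilde{\mathbf x}=u\mathbf x+(1-u)\mathbf x^*,\qquad\operatorname{val}(\tilde{\mathbf x})\le3\,OPT.
$$

Each $\operatorname{load}_i(\tilde{\mathbf x})$ has mean at most $c_i$ and variance at most $3uc_i\le2uB$. Let $\Xi=\max_i(\operatorname{load}_i(\tilde{\mathbf x})-c_i)^+$. By (4) with $s=\epsilon_k$, and by (6), $\mathbb E\Xi\le3u\epsilon_kB$.

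The demand of this epoch's clients for any one resource has mean at most $uB/2$. By a Chernoff bound, it exceeds the quota for some resource with probability at most $me^{-uB}$. This is at most $4^{-L}$, because (5) gives $uB\ge2^L\ln(2m)$.

If the quota is not exceeded, the seller follows $\mathbf x$ throughout the epoch. The restriction of $\tilde{\mathbf x}$ to $J_{k-1}$ then exceeds the remaining capacity by at most $\Xi$. That capacity is at least $B/4$, so the restriction becomes feasible after scaling by $(1-4\Xi/B)^+$. The value collected in the epoch plus $V_{k-1}$ is therefore at least $\operatorname{val}(\tilde{\mathbf x})-12\,\Xi\,OPT/B$.

Consequently, when $\Gamma$ holds, the expected decrease of $\Phi$ is at most

$$
u\big(V_k-\operatorname{val}(\mathbf x)\big)+\big(36u\epsilon_k+3\cdot4^{-L}\big)OPT.
$$

Removing the conditioning and applying Lemma 5 to both cases completes the proof. □

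**Lemma 7.** $\mathbb E\Phi_L\ge(1/2-O(2^{-L}))OPT$.

*Proof.* Restrict an optimal solution of (1) to $J_L$. Customers belong to $J_L$ independently, with probabilities in $[(1-2^{-L})/2,\,1/2]$. So the expected value of the restriction is at least $(1-2^{-L})OPT/2$. Each load has mean at most $B/2$ and variance at most $B$.

By (4) with $s=2^{-L}$, and by (5), the largest excess $\Xi$ of a load over $B/2$ satisfies $\mathbb E\Xi\le2^{1-L}B$. Scaling by $(1-2\Xi/B)^+$ restores feasibility and loses at most $2\Xi\,OPT/B$. □

Summing Lemma 6 over the epochs, applying Lemma 7, and adding the two sellers gives the guarantee.

**Theorem 1.** *With admissible parameters, SPA is $1-O\big(2^{-L}+\sum_{k=4}^L2^{-k}\epsilon_k\big)$ competitive.*

## 5 Lower Bound and Characterization

Let $d=\max\{1,\lfloor\log_2m\rfloor\}$. We embed $d$ counting problems in one instance. In each of them, the right decision on certain *probe* customers depends on the number of *premium* customers.

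**Lemma 8.** *Let $H,g$ be positive integers with $H+g\le B$. There are instances with $N_s$ identical premium customers and $g$ probes of each kind $s\in\{1,\dots,d\}$, differing only in the numbers $N_s$, such that $OPT\le6B$ and the following holds. If $\sum_sN_s\le B$, every feasible allocation $\mathbf x$ satisfies*

$$
OPT-\operatorname{val}(\mathbf x)\ge\sum_s\Big(X_s\mathbf 1\{N_s\le H\}+(g-X_s)\mathbf 1\{N_s\ge H+g\}\Big).
$$

*Here $X_s$ is the accepted amount of probes of kind $s$ if $m\ge2$, and the rejected amount if $m=1$.*

*Proof.* Every customer has one option. For $m\ge2$, use $2^d$ resources indexed by $i\in\{0,1\}^d$.

- A premium customer of kind $s$ has value $4$ and uses one unit of each resource with $i_s=0$.
- There are $H$ base customers of kind $s$, of value $2$, and $g$ probes, of value $1$. Each uses one unit of every resource with $i_s=1$.
- There are $\lceil B\rceil$ fillers of value $3$, each using one unit of every resource.

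Let $Y_s$ and $Y'_s$ be the accepted amounts of premium and base customers. Feasibility means that the accepted amount of fillers plus $\sum_s\max\{Y_s,Y'_s+X_s\}$ is at most $B$. Hence $\operatorname{val}(\mathbf x)\le3B+\sum_sG_s$, where

$$
G_s=4Y_s+2Y'_s+X_s-3\max\{Y_s,Y'_s+X_s\}.
$$

Bound the maximum from below by a convex combination that puts weight $1/3$, $2/3$ or $1$ on $Y_s$, respectively. This gives

$$
G_s\le\begin{cases}3N_s-X_s,&N_s\le H,\\2N_s+H,&H<N_s<H+g,\\N_s+2H+g-(g-X_s),&N_s\ge H+g.\end{cases}
$$

Offline, accept all premium customers, then base customers and probes in this order up to a total of $N_s$, and finally fillers. This is feasible when $\sum_sN_s\le B$. It attains the three bounds, with $X_s=0$ in the first case and $X_s=g$ in the third. The claimed inequality follows. The feasibility condition also gives $OPT\le6B$.

For $m=1$, premium customers, probes and $\lceil B\rceil$ fillers have unit size and values $3$, $2$ and $1$. Add customers of total size $B-H-g$ who are worth $3$ per unit. If $N_1\le H$, the optimum takes all probes, and each rejected unit of probe can at best be replaced by filler. If $N_1\ge H+g$, then $OPT=3B$, and each accepted unit of probe loses $1$. □

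**Lemma 9.** *We have $\ell_{\mathcal F}(m,B)=\Omega(\Delta(B/\ln(2m)))$, even for algorithms that allocate fractionally.*

*Proof.* Let $M=B/d\le2B/\ln(2m)$. By Lemma 1(a), it suffices to prove a bound of $\Omega(\Delta(M))$.

The loss is nonincreasing in $B$, since all consumption can be scaled down. Also $\Delta\le1/2$, and $\Delta(2^{20})=\Omega(1)$ by Lemma 1(b). So we may assume $M\ge2^{20}$. By monotonicity of $\operatorname{err}$, it is then enough to prove a loss of $\Omega(u\delta)$ for each $u\le2^{-20}$, where $\delta=\operatorname{err}(u,M)$. Lemma 1(b) gives $M\delta^2\ge2^{19}$.

Take $\mu^\theta$ and $\phi_\theta$ from Lemma 2. Put $n_\theta=M\|\mu^\theta\|_1/100\le M/50$, and

$$
D=n_1-n_0\ge M\delta/300,\qquad H=\lceil n_0+D/4\rceil,\qquad g=\lfloor D/4\rfloor.
$$

Since $D>1000$, we have $g\ge D/8$ and $H+g\le n_1-D/4\le B$.

Choose $t^*>\tau(u)$ close enough that $M\int_{\tau(u)<t\le t^*}(\phi_0+\phi_1)\le1$. By the definition of $\tau(u)$, some $P^*\in\mathcal F$ has $P^*(t\le t^*)>u$.

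We draw a random instance from Lemma 8. Let $\theta_1,\dots,\theta_d$ be independent fair bits. For each $s$ and $l$, create an independent $\mathrm{Poisson}(M\mu_l^{\theta_s}/100)$ number of premium customers of kind $s$ with density $f_l$. All other customers use $P^*$. Given the bits, Chebyshev's and Markov's inequalities yield

$$
\Pr\big(|N_s-n_{\theta_s}|\ge D/4\big)\le\frac{28800}{M\delta^2}\le0.1,\qquad\Pr\Big(\sum_sN_s>B\Big)\le0.02.
\tag{12}
$$

The premium arrivals of kind $s$ form a Poisson process of intensity $M\phi_{\theta_s}/100$. Two Poisson processes with intensities $\nu_0,\nu_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{\nu_0}-\sqrt{\nu_1})^2)$. Their total variation distance is thus at most $(\int(\sqrt{\nu_0}-\sqrt{\nu_1})^2)^{1/2}$.

Up to time $t^*$, this distance is at most $\sqrt{0.02}<0.2$, by Lemma 2 and the choice of $t^*$. Everything else the algorithm observes is independent of $\theta_s$ and of this process.

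Fix a probe of kind $s$, and condition on its arrival by time $t^*$. Its contribution $\chi\in[0,1]$ to $X_s$ then satisfies

$$
\mathbb E[\chi\mid\theta_s=0]+\mathbb E[1-\chi\mid\theta_s=1]\ge0.8.
$$

Discard the bad events in (12). The probe's expected contribution to the bound of Lemma 8 is still at least $(0.8-2\cdot0.12)/2>1/4$.

The shortfall from $OPT$ is never negative, so summing over probes gives an expected shortfall of at least $dgu/4$. Since $OPT\le6B=6dM$, the loss is at least $gu/(24M)=\Omega(u\delta)$. □

We can now prove the main theorem.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, under Assumptions 1–3, for every $\mathcal F$, $m\ge1$ and $B\ge1$,*

$$
c\,\Delta\le\ell_{\mathcal F}(m,B)\le C\,\Delta\ln^2(2/\Delta),\qquad\text{where }\Delta=\Delta(B/\ln(2m)).
$$

*Proof.* The lower bound is Lemma 9. For the upper bound, let $M=B/\ln(2m)$ and $s=\log_2(2/\Delta)\ge2$. Let $L$ be the largest integer with $2^L\Delta s\le10^{-4}$. If $L<4$, then $\Delta s=\Omega(1)$ and the bound is trivial.

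Otherwise put $\alpha_k=1/s$ and $\epsilon_k=2^k\Delta s$. We check (5). Since $L\le s$, the $\alpha_k$ sum to at most $1$. Lemma 1(b) at $u=1/2$ gives $1+M/2\ge1/(4\Delta^2)\ge4^L$, so $M\ge4^L$. Finally, $\ln(2m/\epsilon_k)\le s\ln(2m)$, so Lemma 1(a) gives

$$
\operatorname{err}\Big(2^{-k},\frac{\alpha_kB}{\ln(2m/\epsilon_k)}\Big)\le s\operatorname{err}(2^{-k},M)\le\epsilon_k.
$$

By Theorem 1, the loss is $O(2^{-L}+L\Delta s)=O(\Delta s^2)$. □

In particular, for fixed $m$, the loss tends to zero as $B\to\infty$ if and only if $\operatorname{err}(u,M)\to0$ as $M\to\infty$ for every $u$.

## 6 Heterogeneous Customers in Hidden Groups

Suppose that $\mathcal F$ consists of densities $f_1,\dots,f_K$ that are positive and real-analytic on $[0,1]$, and that there are no signals. Let

$$
\mathbf d_i=\big(f_1^{(i)}(0),\dots,f_K^{(i)}(0)\big).
$$

The *order* $r$ of $\mathcal F$ is the least integer $r\ge0$ such that the all-ones vector lies in the span of $\mathbf d_0,\dots,\mathbf d_r$. It is the number of derivatives of the initial arrival rate needed to determine total demand.

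The order is finite. Indeed, if $\boldsymbol\theta$ is orthogonal to every $\mathbf d_i$, then $\sum_l\theta_lf_l\equiv0$, and integration gives $\sum_l\theta_l=0$. The following estimate is proved in Appendix C.

**Lemma 10.** *There are constants $c,C>0$, depending on $\mathcal F$, such that for $u\le1/2$ and $M>0$,*

$$
\frac c{1+\sqrt{Mu^{2r+1}}}\le\operatorname{err}(u,M)\le\frac C{\sqrt{Mu^{2r+1}}}.
$$

For these families, a better choice of parameters removes the logarithmic gap.

**Theorem 3.** *If $\mathcal F$ has order $r\ge1$, then, with constants depending only on $\mathcal F$,*

$$
\ell_{\mathcal F}(m,B)=\Theta\Big(\min\Big\{1,\Big(\frac{\ln(2m)}B\Big)^{1/(2r+1)}\Big\}\Big).
$$

*If $f_l(t)\propto e^{\beta_lt}$ with distinct $\beta_1,\dots,\beta_K$, then $r=K-1$.*

*Proof.* Let $M=B/\ln(2m)$. The lower bound follows from Lemmas 9 and 10 with $u=\min\{1/2,M^{-1/(2r+1)}\}$.

For the upper bound, let $A\ge1$ be a large constant, and let $L$ be the largest integer with $2^{-L}\ge AM^{-1/(2r+1)}$. If $L<4$, the claim is trivial. Otherwise $4^L\le M$. For $k=L-l$, set

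$$
\alpha_k=2^{-l/4}/8,\qquad\epsilon_k=10^{-4}\,2^{-5l/4}.
$$

The $\alpha_k$ sum to less than $1$. By Lemma 10, the square of the counting error in (5) is $O((1+l)2^{-11l/4}A^{-3})$. For large $A$ this is at most $\epsilon_k^2$ for all $l$. Theorem 1 gives a loss of $O(2^{-L}\sum_l2^{-l/4})=O(2^{-L})$.

For exponential curves, let $\psi(\beta)=\int_0^1e^{\beta t}dt$, so that $\mathbf d_i=(\beta_l^i/\psi(\beta_l))_l$. The order is then the least degree of a polynomial that agrees with $\psi$ at $\beta_1,\dots,\beta_K$. Interpolation gives degree at most $K-1$. A smaller degree is impossible by Rolle's theorem, since $\psi^{(K-1)}>0$. □

For comparison, suppose that customers carry labels. Let the $K$ groups have arbitrary densities $f_l$, whose distribution functions satisfy $F_l\le\kappa F_{l'}$ for all $l,l'$, as in [14]. A member of group $l$ shows the signal $z$ with probability $Q_{lz}$, independently of its arrival time. Assume that $Z$ is finite and that $Q$ has a right inverse $Q^+$. The next theorem is proved in Appendix C.

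**Theorem 4.** *Let $\kappa'=\kappa$ if $Q$ is the identity, and $\kappa'=\kappa^2\|Q^+\|_{\infty\to\infty}^2$ otherwise. There is an absolute constant $C$ such that, for $0<\epsilon<1$, capacity $B\ge C\kappa'\ln(2m/\epsilon)/\epsilon^2$ implies $\ell_{\mathcal F}(m,B)\le C\epsilon$.*

For example, with two exponential curves the required capacity grows as $\epsilon^{-3}$ when groups are hidden. A label that is correct with a known probability of $0.51$ restores the rate $\epsilon^{-2}$, up to a logarithm.

## 7 Unknown Arrival Distributions

Finally, suppose that the seller has no list of arrival curves, no signals and no past data, and knows only that arrival densities are smooth. Theorem 2 determines how much smoothness is needed. Both proofs are in Appendix D.

**Theorem 5.** *Let $(A_i)_{i\ge0}$ be a positive log-convex sequence with $A_0>1$. Let $\mathcal F$ consist of all smooth densities on $[0,1]$ with $|f^{(i)}|\le A_i$ for all $i$. For every fixed $m$,*

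$$
\lim_{B\to\infty}\ell_{\mathcal F}(m,B)=0\quad\Longleftrightarrow\quad\sum_i\frac{A_i}{A_{i+1}}=\infty.
$$

**Theorem 6.** *Fix $R,A>1$. Let $\mathcal F$ consist of all densities on $[0,1]$ that extend analytically, with modulus at most $A$, to the open complex disc of radius $R$ about $0$. As $M=B/\ln(2m)\to\infty$,*

$$
\ell_{\mathcal F}(m,B)=\exp\Big(-(1+o(1))\sqrt{2\ln R\,\ln M}\Big).
$$

The upper bounds in both theorems apply in particular when all customers share one unknown density from the class. The lower bounds use the freedom to give different customers different densities.

## A Proof of Lemma 2

Let $\gamma=\operatorname{err}(u,M)/3>0$. All weight functions below are supported on $\{t\le\tau(u)\}$.

We first claim that for some finite subfamily, the inf-sup in (2) is at least $\gamma^2$. Otherwise, by Lemma 1(c), every finite subfamily admits a $w$ with

$$
|w|\le\gamma M,\qquad|\mathbb E_Pw-1|\le2\gamma,\qquad\mathbb E_Pw^2\le\gamma^2M.
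$$

The ball $\{|w|\le\gamma M\}$ of $L^\infty$ is weak-$*$ compact. For each $P$, the other two conditions are weak-$*$ closed, because $P$ has a density and $\mathbb E_Pw^2=\sup_{y\in L^\infty}\mathbb E_P(2wy-y^2)$. So one $w$ works for all of $\mathcal F$. This gives $9\gamma^2\le5\gamma^2$, a contradiction.

Apply the minimax theorem [6] to this finite subfamily, with $w$ ranging over bounded functions. It gives a probability vector $\mu$ such that

$$
E:=\inf_w\sum_l\mu_l\Big((\mathbb E_lw-1)^2+\frac{\mathbb E_lw^2}M\Big)\ge\gamma^2.
$$

Drop the indices with $\mu_l=0$, and let $\phi=\sum_l\mu_lf_l$. The objective is a continuous coercive quadratic on $L^2(\phi)$, so the infimum is attained at some $w$ in that space. With $r_l=1-\mathbb E_lw$, the first-order condition is

$$
\sum_l\mu_lr_lf_l=w\phi/M\qquad\text{on }\{t\le\tau(u)\}.
$$

Integrating against $w$ gives $\sum_l\mu_lr_l(1-r_l)=\int w^2\phi/M$. Hence $E=\sum_l\mu_lr_l$.

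Put $\sigma_l=\mu_lr_l/\sqrt E$. Then $\sum_l\sigma_l=\sqrt E\ge\gamma$. By Cauchy–Schwarz, $\|\sigma\|_1\le(\sum_l\mu_lr_l^2/E)^{1/2}\le1$. Moreover,

$$
\int_{t\le\tau(u)}\frac{(\sum_l\sigma_lf_l)^2}\phi=\frac{\int w^2\phi}{M^2E}\le\frac1M.
$$

Take $\mu^1=\mu+\sigma^+$ and $\mu^0=\mu+\sigma^-$. Since $\phi_0\ge\phi$, these vectors have the required properties. □

## B Proof of Lemma 3

The $W'_j$ are independent. By (7),

$$
|\mathbb EW'_j-1|\le4\epsilon,\qquad\eta\,\mathbb E(W'_j)^2\le2\epsilon,\qquad\eta|W'_j|\le1.
$$

Take either $T_j=W'_j-2$ for all $j$, or $T_j=\frac12-W'_j$ for all $j$. In both cases $\mathbb Ee^{\eta T_j}\le1$.

Let $U_j$ be auxiliary independent uniform variables on $(0,1]$, and let

$$
X=\sup_{\rho>0}\sum_jT_j\mathbf 1\{U_j\le g_j(\rho)\}\ge0.
$$

Given the $U_j$, the sets $\{j:U_j\le g_j(\rho)\}$ are nested. The maximal inequality for nonnegative supermartingales therefore gives $\Pr(X>s)\le e^{-\eta s}$, and hence $\mathbb Ee^{\eta X/2}\le2$.

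Averaging over the $U_j$ shows that $\sup_\rho\sum_jT_jg_j(\rho)\le\mathbb E_UX$. By Jensen's and Markov's inequalities, this supremum exceeds $h$ with probability at most $2e^{-2\Lambda}\le\epsilon^2/2$.

Write $G(\rho)=\sum_{j\in J}g_j(\rho)$. Combining the two choices of $T_j$, with probability at least $1-\epsilon^2$ we have

$$
G(\rho)/2-h\le\sum_jW'_jg_j(\rho)\le2G(\rho)+h\qquad\text{for all }\rho>0.
$$

Assume this event. For $\rho>\hat\rho$, the middle term is below $3h$, so $G(\rho)\le8h$. Letting $\rho\downarrow\hat\rho$ bounds the consumption of heavy options by $8h$.

If $\hat\rho=0$, then $\hat\rho h\le OPT$ trivially. Otherwise $G(\hat\rho)\ge h$. Give each customer a fraction $h/G(\hat\rho)$ of an option attaining $g_j(\hat\rho)$, if it has one. This allocation has loads at most $h\le B$ and value at least $\hat\rho h$. □

## C Omitted Proofs in Section 6

**Proof of Lemma 10.** Constants may depend on $\mathcal F$. The densities are bounded above and away from zero, so $\tau=\tau(u)=\Theta(u)$.

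For the lower bound, minimality of $r$ gives a vector $\boldsymbol\theta$ orthogonal to $\mathbf d_0,\dots,\mathbf d_{r-1}$ with $\sum_l\theta_l=1$. Then $g=\sum_l\theta_lf_l=O(t^r)$. If $w$ has objective at most $y^2$ in (2), then $\|w\|_{L^2[0,\tau]}=O(y\sqrt M)$. Hence

$$
1\le\|\boldsymbol\theta\|_1y+\int_0^\tau wg=O\Big(y\big(1+\sqrt{M\tau^{2r+1}}\big)\Big).
$$

For the upper bound, let $\mathcal V$ be the span of the $f_l$. Elimination on Taylor coefficients gives a basis $g_l(t)=t^{n_l}(1+O(t))$ with distinct exponents $n_l$.

By analyticity, the functions $s\mapsto g_l(\tau s)/\tau^{n_l}$ are linearly independent on $[0,1]$ for every $\tau\in(0,1]$. As $\tau\to0$, they converge uniformly to the monomials $s^{n_l}$. By compactness, the least eigenvalue of their Gram matrix is bounded away from zero. Thus

$$
\int_0^\tau\Big(\sum_l\theta_lg_l\Big)^2=\Omega\Big(\sum_l\theta_l^2\tau^{2n_l+1}\Big).
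$$

On $\mathcal V$, the functional $g\mapsto\int_0^1g$ is a linear combination of $g(0),\dots,g^{(r)}(0)$. It therefore vanishes on each $g_l$ with $n_l>r$. So its norm with respect to $L^2[0,\tau]$ is $O(\tau^{-r-1/2})$. Its Riesz representative $w$ satisfies $\mathbb E_lw=1$ and $\mathbb E_lw^2=O(\tau^{-2r-1})$ for all $l$. □

**Proof of Theorem 4.** At $\tau=\tau(u)$ we have $\max_lF_l(\tau)=u$, so $u/\kappa\le F_l(\tau)\le u$ for all $l$. Let $\mathbf y=(1/F_l(\tau))_l$ and

$$
w(t,z)=(Q^+\mathbf y)_z\mathbf 1\{t\le\tau\}.
$$

Then $\mathbb E_lw=1$ and $\mathbb E_lw^2\le\kappa'/u$. Hence $\operatorname{err}(u,M)^2\le\kappa'/(uM)$.

We may assume $\epsilon\le1/16$. Set

$$
L=\lfloor\log_2(1/\epsilon)\rfloor,\qquad\alpha_k=2^{-k/2},\qquad\epsilon_k=10^{-4}\epsilon\,2^{3k/4}.
$$

Then $\sum_{k\ge4}\alpha_k<1$ and $\epsilon_k\le10^{-4}$. Since $\kappa'\ge1$, we also have $4^L\le B/\ln(2m)$. The square of the counting error in (5) is at most $\kappa'2^{3k/2}\ln(2m/\epsilon_k)/B$, which is at most $\epsilon_k^2$ when $C$ is large. Theorem 1 gives a loss of $O(\epsilon)$. □

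## D Omitted Proofs in Section 7

**Proof of Theorem 5.** We use two classical facts [12, Theorems 1.3.8 and 1.3.5].

1. (Denjoy–Carleman.) Let $(A_i)$ be log-convex with $\sum_iA_i/A_{i+1}=\infty$. If a smooth function on $[0,1]$ satisfies $|g^{(i)}|\le A_i$ for all $i$ and vanishes on an interval, then it vanishes identically.
2. Let $a_0\ge a_1\ge\dots>0$ be summable. There is a smooth probability density $\varphi$ on $\mathbb R$, supported in $[0,\sum_ia_i]$, with $|\varphi^{(i)}|\le2^i/(a_0\cdots a_i)$.

Suppose that the series diverges, but that $\operatorname{err}(u,M)\ge3\gamma>0$ for some $u$ and all $M$. Lemma 2 gives functions $g_M=\phi_1-\phi_0$ with

$$
|g_M^{(i)}|\le A_i,\qquad\int_0^1g_M\ge\gamma,\qquad\int_0^{\tau(u)}g_M^2\le2A_0/M.
$$

By Arzelà–Ascoli, a subsequence converges with all its derivatives as $M\to\infty$. The limit has positive integral and vanishes on $[0,\tau(u)]$, where $\tau(u)\ge u/A_0>0$. This contradicts the first fact. So $\operatorname{err}(u,M)\to0$ for every $u$, and the loss tends to zero by Theorem 2.

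Now suppose that the series converges. Let $a_i=\min\{a_0,2A_{i-1}/A_i\}$ for $i\ge1$, with $a_0$ small enough that $\sum_ia_i\le1/2$. This sequence is nonincreasing and equals $2A_{i-1}/A_i$ for all large $i$. The second fact gives a density $\varphi$ with $|\varphi^{(i)}|\le CA_i$, where $C$ does not depend on $i$.

For small $\gamma>0$, the densities

$$
f_0=1\qquad\text{and}\qquad f_1(t)=\frac{1+\gamma\varphi(t-1/2)}{1+\gamma}
$$

both belong to $\mathcal F$. Since $\tau(1/2)\le1/2$, every $w$ allowed at $u=1/2$ satisfies $\mathbb E_0w=(1+\gamma)\mathbb E_1w$. Hence $\operatorname{err}(1/2,M)\ge\gamma/(2+\gamma)$ for all $M$. By Theorem 2, the loss stays bounded away from zero. □

**Proof of Theorem 6.** By Theorem 2, it suffices to prove the stated estimate for $\Delta(M)$. Constants may depend on $R$ and $A$.

*Lower bound.* Let $d=\lceil\sqrt{\ln M/(2\ln R)}\,\rceil$ and $u=M^{-1/(2d)}$, which is at most $1/2$ for large $M$. Put

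$$
g(t)=\min\{1,A-1\}\,(t/R)^d,\qquad\beta=\int_0^1g.
$$

Both $f_0=1$ and $f_1=(1+g)/(1+\beta)$ belong to $\mathcal F$, and so $\tau(u)\le u$. If $w$ has objective at most $y^2$ in (2), then

$$
\beta-3y\le(1+\beta)\mathbb E_1w-\mathbb E_0w=\int wg\le y\sqrt M\,u^d=y.
$$

Therefore

$$
\Delta(M)\ge u\beta/4=\Omega\big(M^{-1/(2d)}R^{-d}/d\big)=\exp\Big(-(1+o(1))\sqrt{2\ln R\ln M}\Big).
$$

*Upper bound.* Fix an integer $d\ge1$. Let $L_n$ be the orthonormal Legendre polynomials on $[0,1]$. The coefficient $[s^i]L_n$ has absolute value $\sqrt{2n+1}\binom ni\binom{n+i}i\le\sqrt{2n+1}\,8^n$. The polynomials $\psi_i=\sum_{n<2d}([s^i]L_n)L_n$ thus have $L^2$ norm $e^{O(d)}$. They satisfy $\int_0^1\psi_i(s)s^l\,ds=\mathbf 1\{i=l\}$ for $i,l<2d$.

For $0<\tau\le1$, define

$$
w(t)=\sum_{i<d}\frac{\psi_i(t/\tau)}{(i+1)\tau^{i+1}}\,\mathbf 1\{t\le\tau\}.
$$

Then $\int w(t)t^l\,dt$ equals $1/(l+1)$ for $l<d$, and $0$ for $d\le l<2d$. Also $\|w\|_1\le\|w\|_2\le(C_1/\tau)^d$ for an absolute constant $C_1\ge1$.

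Take $\tau=u/(AC_1)$, which is at most $\tau(u)$. By Cauchy's estimate, the $l$-th Taylor coefficient of any $f\in\mathcal F$ is at most $AR^{-l}$ in absolute value. Hence

$$
\Big|\int wf-1\Big|\le\sum_{l\ge d}AR^{-l}+\Big(\frac{C_1}\tau\Big)^d\sum_{l\ge2d}A\Big(\frac\tau R\Big)^l=O(R^{-d}),
\qquad
\int w^2f\le A\Big(\frac{C_1}\tau\Big)^{2d}.
$$

Let $y=\ln(C_1R/\tau)=\ln(1/u)+O(1)$, and choose $d=\lfloor\ln M/(2y)\rfloor$. These bounds give $\operatorname{err}(u,M)=O(R^{-d})$, which also holds trivially if $d=0$. Consequently, uniformly in $u$,

$$
u\operatorname{err}(u,M)=O\Big(\exp\Big(-y-\frac{\ln R\ln M}{2y}\Big)\Big)=O\Big(\exp\big(-\sqrt{2\ln R\ln M}\big)\Big).\qquad\square
$$

## References

[1] S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[2] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.

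[3] S. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. In *SIGMETRICS*, 2023.

[4] N. Devanur and T. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[5] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

[6] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 1953.

[7] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[8] Y. Feng, J. Jiang, and Y. Wang. Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114, 2026.

[9] R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. In *STOC*, 2025. arXiv:2505.02963.

[10] I. Good and G. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

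[11] A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 41(4), 2016.

[12] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[13] D. Hwang, P. Jaillet, and V. Manshadi. Online resource allocation under partially predictable demand. *Operations Research*, 69(3), 2021.

[14] P. Jaillet and X. Lu. Near-optimal online algorithms for dynamic resource allocation problems. arXiv:1208.2596, 2012.

[15] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37(5A), 2009.

[16] T. Kesselheim, R. Kleinberg, and R. Niazadeh. Secretary problems with non-uniform arrival order. In *STOC*, 2015.

[17] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing*, 47(5), 2018.

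[18] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[19] A. Vera and S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, 67(3), 2021.

[20] H. Xu, O. Shen, P. Glynn, Y. Ye, and P. Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673, 2026.
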